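# BEYOND SEPARATION: THE LABEL COMPLEXITY OF CHOOSING A GRPO UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A verifier's reliability report need not reveal which GRPO update is best for true correctness. A recent separation shows, for one menu of six configurations, that additional trusted labels are necessary. We determine how many are needed in the worst case, for every menu. Suppose $K$ distinct updates lie at KL divergence $\kappa$ from the initial policy, and put $s=1-e^{-\kappa}$. Regret $t$ with confidence $1-\delta$ costs
$$\Theta\!\left(\frac{s}{t^2}\log\frac K\delta+\frac{Ks^2}{t^2}\log\frac1\delta\right)$$
labels when $t$ is below $s$ by any fixed factor. The second term disappears above $s$, so the dependence on $K$ changes from linear to at most logarithmic exactly there. Reporting exact first moments of correctness removes the first term, but no finite number of higher moments removes the second. The lower bounds use actual GRPO updates and fixed binary labels. We also find the largest utility gap that a reliability report can hide and, up to logarithmic factors, the label cost at a given verifier error rate.

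## 1 INTRODUCTION

GRPO trains a policy by comparing verifier rewards within groups of responses (Shao et al., 2024). Changing the group size or the normalization changes the weight of each prompt, and hence the direction of the update. When the verifier $V$ differs from trusted correctness $U$, choosing a configuration requires information about $U$. An audit can summarize that information in advance, or a selector can buy it one label at a time.

Anonymous (2026, Theorem 2) proves that a reliability summary cannot replace such labels. For one six-configuration menu at equal KL, two utility worlds share a report but have no acceptable update in common. Distinguishing them takes order $\epsilon^{-2}\log(1/\delta)$ labels, where $\epsilon$ is a parameter of the construction. That result leaves open how the cost depends on the menu, whether richer reports remove it, and what an accurate verifier saves. We answer these three questions.

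First, we extend the separation to every menu with at least two distinct updates, and from capped to expected label counts. One lower bound grows as $\log K$. Another grows linearly in $K$ and survives exact reports of any finite order. We also obtain the optimal hidden gap. At KL $0.01$ it is $14.07$ percentage points (pp), against $0.061$ pp in the earlier tabulated instance.

Second, we give selectors that match these bounds up to constants on all instances and all utilities. This locates a sharp transition at tolerance $1-e^{-\kappa}$ and identifies the part of the cost that directional information removes.

Third, we add a bound on the verifier's error rate and determine the resulting cost up to logarithmic factors. There is a range of error rates, as wide as a factor $K$, across which a better verifier saves at most those factors.

## 2 RELATED WORK

*Verifier errors and audits.* Moya et al. (2026) show that the training record alone cannot identify accepted errors. Steinbrecher et al. (2026) construct two verifiers with one confusion matrix and opposite long-run outcomes. Those statements concern identification, whereas ours count labels. The closest work is Anonymous (2026). We adopt its selection problem, its use of training prompts to move a separate probe prompt, and its fixed-count label priors. Its bound already has the right dependence on tolerance and confidence for its own family. The dependence on the menu, the higher-order reports, the thresholds, and the general matching selectors are new here.

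*Group normalization.* Bay & Yearick (2026) express a group's gradient through its reward standard deviation. Anonymous (2026) writes the resulting prompt weight as a Bernstein polynomial and proves that it is convex. We extend that calculation to all even derivatives, which shows that at least half of any menu can be steered independently.

*Selection among known policies.* For $K$ unrelated arms, the cost is $\Theta(Kt^{-2}\log(1/\delta))$ (Mannor & Tsitsiklis, 2004; Even-Dar et al., 2006). We use the standard change-of-measure and median-elimination arguments from that literature. Similarity between policies has been exploited for cumulative regret (Eldowa et al., 2024) and for selection by importance sampling (Weissmann et al., 2025). Our selectors also rely on weight truncation (Ionides, 2008), defensive mixtures (Hesterberg, 1995), and proxy correction (Dudík et al., 2014). The danger of responses that are rare under the audit distribution is known from reward learning (Fluri et al., 2024).

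## 3 POLICY UPDATES, REPORTS, AND LABEL COST

An *instance* consists of finitely many prompts with probabilities $\nu_x>0$, finite response sets, a binary verifier $V$, and a policy
$$\pi_\theta(y\mid x)\propto\pi_0(y\mid x)e^{\theta^\top\phi(x,y)},\qquad \pi_0>0,\quad\|\phi\|\le1 .$$
Write $P_0$ for the joint law at $\theta=0$, $\mathbb E_0$ for its expectation, and $p_x$ for the pass rate of prompt $x$.

A *configuration* is $(M,m)$ or $(S,m)$, meaning mean-centered or standardized advantages in groups of size $m\ge2$. As in Anonymous (2026), there is no clipping or KL penalty, and unanimous groups have zero advantage. The expected gradient is
$$g_c=\sum_x\nu_x\,\alpha_c(p_x)\nabla p_x,\tag{1}$$
where $\alpha_c$ is a polynomial that is positive on $[0,1]$. We consider instances in which every $g_c$ is nonzero. The candidate $P_c$ is the unique policy on the ray through $g_c$ with $\mathrm{KL}(P_0\|P_c)=\kappa$.

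All mean-centered configurations, $(S,2)$, and $(S,3)$ give the same candidate, so we count them as one. A *menu* is any set of $K\ge2$ configurations under this convention, with or without the base policy $P_0$. The earlier six-configuration menu has $K=4$. For an unknown binary utility $U$, value and regret are
$$J_U(P)=\mathbb E_PU,\qquad \mathcal R(\hat c)=\max_cJ_U(P_c)-J_U(P_{\hat c}).$$

The *report of order $r$* lists the exact real moments
$$\mathbb E_0\big[U\,\mathbf 1\{X=x,V=v\}\,\phi^{\otimes j}\big]\qquad\text{for all }x,\ v,\text{ and }0\le j\le r .$$
Order zero is the reliability report, which gives every prompt's confusion matrix. Order $r$ determines the first $r$ derivatives of true utility at $\theta=0$.

A selector knows the instance, reads the report, and adaptively queries labels of its choice. It must achieve $\Pr(\mathcal R\le t)\ge1-\delta$ for every $U$. Its cost is its largest expected number of queries over $U$. For a given menu and given $\kappa,t,\delta$, define
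$$n_r=\sup_{\text{instances}}\ \inf_{\text{selectors}}\ \text{cost}.$$
Throughout, $\kappa,t>0$ and $0<\delta\le1/8$.

Two scales govern this quantity:
$$s=1-e^{-\kappa},\qquad T=\sqrt{1-e^{-2\kappa}},\qquad s\le T^2\le2s .$$
To see why, put $L_c=P_c/P_0$ and $\Psi(\ell)=\ell-1-\log\ell\ge0$. Then
$$J_U(P_c)-J_U(P_0)=\mathbb E_0[U\log L_c]+\mathbb E_0[U\Psi(L_c)],\qquad \mathbb E_0\Psi(L_c)=\kappa.\tag{2}$$
For small $\kappa$, the first term can have order $\sqrt\kappa$, and one sample can estimate it for many candidates. The second term is at most $\kappa$, but different candidates may place it on disjoint responses. For example, each candidate can shrink the common responses by $e^{-\kappa}$ and move the freed mass $s$ to its own rare set. The next section shows that every GRPO menu can produce both effects.

## 4 WHEN EXACT REPORTS DO NOT DETERMINE THE BETTER UPDATE

Let $\mathrm{kl}$ denote Bernoulli divergence. For $0<z<1$, put
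$$I(z)=\mathrm{kl}\Big(\tfrac{1+z}2\,\Big\|\,\tfrac{1-z}2\Big)=2z\operatorname{artanh}z\le\frac{2z^2}{1-z^2}.$$

**Theorem 1** (Separation for every GRPO menu). *For every menu and every $\kappa$, the following hold.*

*(a) If $t<T/2$, then*
$$n_0\ge\frac{\log(K/(4\delta))}{2I(2t/T)}.$$

*(b) If $t<s$, then for every $r\ge0$,*
$$n_r\ge\frac{(K-1)\log(1/(4\delta))}{I(t/s)}.$$
*This remains true over instances with three prompts and two parameters.*

*(c) If base is not offered, then $n_0=0$ if and only if $t\ge T$.*

*Each lower bound needs success only on a family of utilities $U\le V$ whose reports are exactly equal.*

Appendix B contains the proof. Part (a) steers the configurations onto orthogonal axes and hides which axis carries correctness. In part (b), each configuration amplifies its own rare responses. Other rare responses carry alternating label frequencies that cancel every reported moment. Part (b) also survives any fixed number of free labeled samples from $P_0$, and the separations persist for sufficiently large finite rollout batches (Appendix B.4).

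For a numerical comparison, take the six-configuration menu, $\kappa=0.01$, and $t=0.03$ pp. The instance in Table E.2 of Anonymous (2026) certifies at most $8\log(1/(4\delta))$ labels, and it separates only up to a tolerance of $0.031$ pp. Part (a) certifies more than $13{,}000\log(1/\delta)$ labels and separates up to $7.03$ pp. When base is offered, Pinsker's inequality rules out any separation beyond $7.08$ pp.

## 5 SUFFICIENT LABELS AND THE VALUE OF DIRECTIONAL INFORMATION

The two obstructions in Theorem 1 account for the whole worst-case cost. Fix $\gamma\in(0,1)$, and let $\asymp$ denote equality up to factors that depend only on $\gamma$.

**Theorem 2** (Label complexity of GRPO selection). *For every menu and every $\kappa$, the following hold.*

*(i) If $t\le(1-\gamma)s$, then*
$$n_0\asymp\frac{s}{t^2}\log\frac K\delta+\frac{Ks^2}{t^2}\log\frac1\delta,\qquad n_r\asymp\frac{Ks^2}{t^2}\log\frac1\delta\quad\text{for all }r\ge1.$$

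*(ii) If $t>s$, then for an absolute constant $C$,*
$$n_0\le\frac{C\kappa}{(t-s)^2}\Big(1+\frac{\kappa}{t-s}\Big)\log\frac K\delta .$$
*If $(1+\gamma)s\le t\le(1-\gamma)T/2$, then $n_0\asymp st^{-2}\log(K/\delta)$.*

*(iii) If $t\ge\kappa$, then $n_r=0$ for all $r\ge1$.*

Appendix C gives the selectors and the proof. For fixed $\kappa,t,\delta$, the cost is $\Theta(K)$ whenever $t<s$ and $O(\log K)$ whenever $t>s$. The selectors for $n_0$ ignore the report. They apply to any $K$ laws with the support of $P_0$ and $\mathrm{KL}(P_0\|P_c)\le\kappa$, including neural policies trained for many steps. In the stated ranges, choosing among single GRPO steps with an exact reliability report is therefore as hard as choosing among arbitrary policies with no report.

Directional information has a precise value. First moments achieve regret $\kappa$ with no labels. No finite order guarantees regret below $s=\kappa-O(\kappa^2)$ without a number of labels linear in $K$.

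## 6 HOW MUCH DOES AN ACCURATE VERIFIER HELP?

The construction for Theorem 1(a) uses a verifier that is often wrong. We now restrict both the success requirement and the cost to utilities with $P_0(U\ne V)\le\varepsilon$. Write $n_0^\varepsilon$ for the resulting complexity.

**Theorem 3** (Label cost at a given error rate). *Let $\kappa\le1$, $0<\varepsilon\le1/2$, and $N=\kappa/t^2$. Suppose that $t\le(1-\gamma)s$ or $(1+\gamma)s\le t\le\sqrt{\varepsilon\kappa}/6$. Put*
$$\Phi=\varepsilon N+\min\{K\varepsilon N,\ \sqrt{KN},\ N\}+\mathbf 1\{t<s\}\,K\kappa N .$$
*For every menu, with positive constants depending only on $\gamma$,*
$$c_\gamma\Phi\le n_0^\varepsilon\le C_\gamma\Phi\,\log K\,\log(K/\delta).$$
*In addition, $n_0^\varepsilon=0$ whenever $t\ge s+\sqrt{12\varepsilon\kappa}$.*

Appendix D proves both bounds. The first term pays for measuring the verifier's errors, and the second pays for locating them. When $K\le N$, their sum has order $\sqrt{KN}$ throughout $1/\sqrt{KN}\le\varepsilon\le\sqrt{K/N}$. The last term does not involve $\varepsilon$. Below the threshold $s$, an arbitrarily small positive error rate leaves the linear cost intact.

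## 7 DISCUSSION

These results concern worst cases. Our instances use unequal prompt probabilities. Theorem 1(a) uses up to $K$ parameters and may involve strong gradient cancellation. Theorem 1(b) uses very rare responses and long parameter steps, and its instance depends on $r$. We give no explicit rollout budget for realizing either construction. The upper bounds count labels only, and they assume access to exact policy probabilities. The direction of the KL constraint is that of Anonymous (2026), and the threshold $s$ relies on it.

Some gaps remain. We do not determine the rate at $t=s$, or for $T/2\le t<T$ when $t>s$. Theorem 3 is tight only up to logarithms. Its lower bounds use false negatives, whereas Theorem 1 needs only false positives.

## 8 CONCLUSION

Choosing a GRPO update has two label costs. One is logarithmic in the number of configurations and can be removed by an audit of first moments. The other is linear, appears exactly when the tolerance falls below $1-e^{-\kappa}$, and survives every finite-order audit of the initial policy.

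## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been independently reviewed.

# A STEERING AN ARBITRARY GRPO MENU

This appendix shows which update directions a menu can produce. It then attaches those directions to a probe prompt at exact KL. No step uses trusted labels.

## A.1 Prompt weights

A group with $0<k<m$ accepted responses has gradient $f(k)(\bar\phi_+-\bar\phi_-)$, where $\bar\phi_\pm$ are its accepted and rejected feature averages. Here $f(k)=k(m-k)/m^2$ under centering, and $f(k)$ is the square root of this number under standardization. Given $k$, the difference of averages has mean $\nabla p/(p(1-p))$. Averaging over $k$ gives (1), with $\alpha_{M,m}=1-1/m$ and
$$\alpha_{S,m}(p)=(m-1)\,\mathbb E_{Z\sim\mathrm{Bin}(m-2,p)}\psi_m(Z),\qquad\psi_m(z)=[(z+1)(m-1-z)]^{-1/2}.\tag{A.1}$$
The last formula uses $\binom mk k(m-k)=m(m-1)\binom{m-2}{k-1}$.

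If $g_c\ne0$, then $g_c^\top\phi$ is nonconstant on some prompt, since otherwise (1) gives $\|g_c\|^2=0$. Along the ray, KL therefore has positive second derivative, with value and slope zero at the origin. It increases to infinity, so calibration has a unique solution.

**Lemma A.1** (Rank of a menu). *The $K$ weights of a menu are pairwise nonproportional. Their span $\mathcal A$ has dimension $d\ge\max\{2,K/2\}$.*

*Proof.* The weights $\alpha_{S,2}$ and $\alpha_{S,3}$ are constant. For $m\ge3$, (A.1) gives
$$-\frac{\alpha_{S,m}'(0)}{\alpha_{S,m}(0)}=(m-2)\left(1-\sqrt{\frac{m-1}{2(m-2)}}\right).$$
This vanishes at $m=3$ and increases strictly with $m$. The weights are thus nonproportional, and $d\ge2$.

With $y=z+1-m/2$, we have $\psi_m=(m^2/4-y^2)^{-1/2}$. This is a power series in $y^2$ with positive coefficients, convergent for $z\in[0,m-2]$. Its even derivatives are positive there, and hence so are its even forward differences.

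For $j\le m-2$, the $j$th derivative of the Bernstein polynomial (A.1) is a positive multiple of an average of $j$th differences of $\psi_m$. Its degree is therefore at least $2\lfloor m/2\rfloor-2$. The degree is also at most $m-2$, and it is even by symmetry about $p=1/2$. So it equals $2\lfloor m/2\rfloor-2$. At most two members of a menu share a degree, which gives $d\ge K/2$. □

## A.2 Attainable directions

Let $A$ be a linear map from $\mathcal A$ to a Euclidean space. Evaluations at points of $(0,1)$ span the dual of $\mathcal A$. We can therefore write $A\alpha=\sum_i\alpha(p_i)a_i$ with at most $d$ points $p_i\in(0,1)$ and vectors $a_i$.

For each $i$, create a *training prompt* with two responses. The accepted one has probability $p_i$ and feature $\lambda a_i/(p_i(1-p_i))$, and the rejected one has feature zero. Choose $\lambda>0$ small enough that all feature norms are at most one. Then $\nabla p_i=\lambda a_i$. If these prompts have equal probabilities, (1) makes $g_c$ a positive multiple of $A\alpha_c$.

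Call a tuple of unit vectors $(u_c)$ *attainable* if it is a limit of tuples $(A\alpha_c/\|A\alpha_c\|)$.

**Lemma A.2** (Three patterns). *For every menu, there are attainable tuples of each of the following kinds:*

1. *$K$ distinct vectors in the positive quadrant of $\mathbb R^2$, using two training prompts;*
2. *elements of $\{-1,1\}$ with both signs present;*
3. *for any $1\le d'\le d$, elements of $\{\pm e_1,\dots,\pm e_{d'}\}$ with every $+e_j$ present.*

*Proof.* The polynomials $\alpha_c/\alpha_c(1/2)$ are distinct, so their values $\lambda_c$ at some $p\in(0,1)$ are distinct. For the first pattern, take $A\alpha=(\alpha(1/2),\alpha(p))$. For the second, take $A\alpha=\alpha(p)-\lambda_*\alpha(1/2)$, with $\lambda_*$ strictly between two consecutive values $\lambda_c$.

For the third, choose a basis $\alpha_1,\dots,\alpha_d$ from the menu and set $A\alpha_j=\zeta^je_{\min(j,d')}$. Suppose a weight has its first nonzero basis coefficient at index $j$. As $\zeta\downarrow0$, its direction tends to $e_{\min(j,d')}$ times the sign of that coefficient. □

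## A.3 Attaching a probe

A *probe* is a prompt divided into blocks $b$, with conditional probabilities $w_b>0$ and features $\phi_b$. Each block has $R$ equally likely responses with the same feature. The verifier is constant on the probe, so the probe contributes no gradient in any group. We set $V=1$ there in Appendix B and $V=0$ in Appendix D.

**Lemma A.3** (Transfer at exact KL). *Let $(u_c)$ be attainable, with each $u_c^\top\phi_b$ nonconstant in $b$. Let $P_c^*$ be the law obtained by calibrating the probe alone along $u_c$. There are instances whose GRPO candidates have KL exactly $\kappa$ and are arbitrarily close in total variation to the $P_c^*$, uniformly in $R$. Their base policies approach the initial probe law.*

*Proof.* Give the training prompts total probability $\eta$ and the probe probability $1-\eta$. The update directions do not depend on $\eta$.

Let $F(\rho,u)$ be the probe's KL at $\theta=\rho u$, for a unit vector $u$. The full KL is $(1-\eta)F(\rho,u)$ plus a term in $[0,2\eta\rho]$, since log likelihood ratios are at most $2\rho$. The function $F$ is continuous, and $F(\cdot,u_c)$ increases strictly through $\kappa$ at some $\rho_c$.

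Fix positive $\rho_-<\rho_c<\rho_+$. For small $\eta$ and $u$ near $u_c$, the full KL is below $\kappa$ at $\rho_-$ and above it at $\rho_+$. The calibrated parameters therefore converge to $\rho_cu_c$, and the laws converge with them. □

Any finite set of strict value inequalities for the probe alone consequently holds in an actual GRPO instance.

# B PROOF OF THEOREM 1

We first reduce queries of fixed labels to Bernoulli sampling. We then specify a probe for each part.

## B.1 From fixed labels to independent draws

A *world* is a vector $\mu$ of rational block means. A utility belongs to it if it has exactly $R\mu_b$ ones in block $b$ and equals $V$ on the training prompts. We take $R$ to be a multiple of all denominators. Reports and candidate values depend on $\mu$, but not on $R$ or the label locations. A candidate is *acceptable* in a world if its regret there is at most $t$.

**Lemma B.1** (Reduction). *Fix finitely many worlds with a common report, and let $n>0$. Suppose that for every such $R$, some selector has expected cost at most $n$ and failure probability at most $\delta$ on all their utilities. For each $\xi>0$, there is a procedure that adaptively draws a bounded number of independent $\mathrm{Bernoulli}(\mu_b)$ variables and, in each world, has expected cost at most $n+\xi$ and failure probability at most $\delta+\xi$.*

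*Proof.* Stop the selector if it requests more than $H=\lceil2n/\xi\rceil$ labels. By Markov's inequality, this adds at most $\xi/2$ to its failure probability. Repeated queries and queries to training prompts need no new draw.

Choose the utility uniformly within its world. Fresh answers in each block are then draws without replacement, whichever responses are requested. If there are $m_0$ blocks, the first $H$ draws in all blocks can be coupled to independent draws, except with probability $m_0H^2/R$. Choose $R$ with $m_0H^3/R\le\xi/2$. Run the stopped selector on the common report and the independent draws. □

The hypothesis holds for every $n>n_r$. All inequalities below are continuous in $\xi$, so we omit $\xi$ and let it tend to zero.

We use the standard change of measure (Kaufmann et al., 2016, Lemma 1). If $D_b$ counts draws from block $b$, then every event $E$ determined by the run satisfies
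$$\sum_b\mathbb E_\mu[D_b]\,\mathrm{kl}(\mu_b\|\mu_b')\ge\mathrm{kl}\big(\Pr\nolimits_\mu E\,\|\,\Pr\nolimits_{\mu'}E\big)\ge\Pr\nolimits_\mu(E)\log\frac1{\Pr_{\mu'}(E)}-\log2.\tag{B.1}$$

Suppose $d\ge2$ worlds have disjoint acceptable sets, and all their blockwise divergences are at most $\bar I$. In world 1, the acceptable set of some world $j\ne1$ has output probability at most $\delta/(d-1)$. In world $j$, it has probability at least $7/8$. Apply (B.1) to this event. Since $\log2\le\frac13\log((d-1)/\delta)$,
$$n\ge\frac{\log((d-1)/\delta)}{2\bar I}.\tag{B.2}$$

## B.2 Parts (a) and (c)

*The cube probe.* Use pattern 3 with $d'=d$. The blocks are $\sigma\in\{-1,1\}^d$, with equal probabilities and features $\sigma/\sqrt d$. Calibration along $\pm e_j$ gives $\log\cosh(\rho/\sqrt d)=\kappa$. Under the resulting law, $\sigma_j$ has mean $\pm T$ and all other coordinates have mean zero.

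For rational $a\in(0,1/2]$ and $z\in(0,1)$, define world $j$ by
$$\mu^j_\sigma=a(1+z\sigma_j).\tag{B.3}$$
Every world has probe correctness $a$, so the order-zero reports agree. In world $j$, candidates along $+e_j$ have value $a(1+zT)$. All others, including base, have value at most $a$. If $azT>t$, Lemma A.3 gives an instance with disjoint acceptable sets.

Take $a=1/2$ and $z>2t/T$. Then $\bar I=I(z)$, and Lemma A.1 gives $d-1\ge K/4$. Apply (B.2) and let $z\downarrow2t/T$ to obtain (a).

*The largest gap.* For any two candidates, Jensen's inequality gives
$$\sum\sqrt{P_cP_b}=\mathbb E_0\sqrt{L_cL_b}\ge\exp\big(\tfrac12\mathbb E_0\log(L_cL_b)\big)\ge e^{-\kappa}.$$
By Cauchy–Schwarz, $\mathrm{TV}(P_c,P_b)\le\sqrt{1-e^{-2\kappa}}=T$. Thus $n_0=0$ for $t\ge T$, with or without base.

For $t<T$, use pattern 2 and a probe with two equally likely responses of features $\pm1$. In each of two worlds, a different one of these responses is correct. The candidates have values $(1\pm T)/2$, with the signs reversed between worlds. Without base, the acceptable sets are disjoint.

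The reports agree, so a selector makes no query with the same probability $\beta$ in both worlds. It then fails with probability at least $\beta/2$ in one of them. Its cost is therefore at least $1-2\delta>0$, which proves (c).

## B.3 Part (b)

*The probe.* Use pattern 1, with directions $u_1,\dots,u_K$, and put $q=r+1$. An anchor block has feature zero and unnormalized weight one. For $1\le c\le K$ and $0\le i\le q$, block $(c,i)$ has
$$\text{feature }\ \frac iq\,u_c,\qquad\text{unnormalized weight }\ \omega\binom qi .$$

*The candidates.* Fix $a>0$, take $\theta=u_c\log(a/\omega)$, and let $\omega\downarrow0$. Block $(c,q)$ has tilted weight $a$. Every other nonanchor block has $u_c^\top\phi_b<1$, so its tilted weight tends to zero. Also $\theta^\top\mathbb E_0\phi=O(\omega\log(1/\omega))$. The probe's KL therefore tends to $\log(1+a)$.

By monotonicity along the ray, the calibrated value of $a$ tends to $e^\kappa-1$. In the limit, candidate $c$ puts mass $s$ on block $(c,q)$ and the rest on the anchor.

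*The worlds.* Fix a rational $z\in(t/s,1)$. In world $j\in\{0,1,\dots,K\}$, the anchor has mean zero and
$$\mu^j_{c,i}=\frac{1+(-1)^{q-i}z\,\chi_{jc}}2,\qquad \chi_{jc}=\begin{cases}+1,&c=j,\\-1,&c\ne j.\end{cases}$$
The part of the degree-$k$ moment that depends on the world is a multiple of
$$\sum_c\chi_{jc}\,u_c^{\otimes k}\sum_{i=0}^q(-1)^{q-i}\binom qi\Big(\frac iq\Big)^k .$$
For $k\le r$, the inner sum is a $q$th difference of a polynomial of lower degree, so it vanishes. The reports are exactly equal for every $\omega$.

The value of candidate $c$ tends to $s(1+z\chi_{jc})/2$, and that of base tends to zero. Since $sz>t$, a small $\omega$ and Lemma A.3 give an instance in which only $j$ is acceptable in world $j\ge1$.

*The label count.* Worlds $0$ and $j$ differ only on the blocks $(j,i)$, each with divergence $I(z)$. Apply (B.1) to $E=\{\hat c\ne j\}$:
$$I(z)\sum_i\mathbb E_{\mu^0}D_{j,i}\ge\Pr\nolimits_{\mu^0}(\hat c\ne j)\log\frac1\delta-\log2 .$$
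Summing over $j=1,\dots,K$ gives
$$nI(z)\ge(K-1)\log\frac1\delta-K\log2\ge(K-1)\log\frac1{4\delta}.$$
Let $z\downarrow t/s$. This completes the proof of Theorem 1. □

## B.4 Raw records and finite rollouts

Suppose the selector in part (b) also receives $Q$ free independent labeled samples from $P_0$. With probability at least $1-QK2^q\omega$, all of them fall in the anchor or the training prompts. Labels there are common to all worlds, so the procedure in Lemma B.1 can simulate such samples. This changes its failure probability by at most $QK2^q\omega$ and its cost by at most $H$ times that amount. Since $H$ does not depend on $\omega$, the same bound follows as $\omega\downarrow0$.

Now fix a hard instance and replace each expected gradient by an average over $G$ independent groups. These averages depend on neither $U$ nor $R$. By the law of large numbers and continuity of calibration, the strict value inequalities hold with probability tending to one as $G\to\infty$. Conditional on such rollouts, the proofs apply unchanged, with configurations that were counted as one treated as a single output.

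# C MATCHING SELECTORS AND PROOF OF THEOREM 2

The selectors divide each probability change into a bounded part and a remainder. One shared sample estimates the bounded parts. The remainders are either ignored or treated as separate arms.

## C.1 Two lemmas

**Lemma C.1** (Truncation at a KL budget). *Let $\mathrm{KL}(P_0\|P_c)\le\kappa$ and $\tau>0$. Let $h_c$ be $L_c-1$ clipped to $[-\tau,\tau]$. Then*
$$\mathbb E_0h_c^2\le2(1+\tau)\kappa,\qquad \mathbb E_0(L_c-1-h_c)_+\le s+\frac s\tau,\qquad \mathbb E_0(L_c-1-h_c)_-\le\frac\kappa{2\tau}.$$

*Proof.* For $f>-1$,
$$\Psi(1+f)=\int_0^f\frac{y}{1+y}\,dy\ge\frac{f^2}{2(1+f_+)}.$$
Since $h_c$ lies between $0$ and $L_c-1$, we have $\Psi(L_c)\ge\Psi(1+h_c)\ge h_c^2/(2(1+\tau))$. Taking expectations gives the first claim. The third follows from
$$(1-L_c-\tau)_+\le\frac{(1-L_c)_+^2}{4\tau}\le\frac{\Psi(L_c)}{2\tau}.$$

For the second, let $E=\{L_c>1+\tau\}$, $a=P_0(E)$, and $b=P_c(E)$. Jensen's inequality gives
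$$1-b(1-e^{-\tau})=\mathbb E_0e^{\log L_c-\tau\mathbf 1_E}\ge e^{-\kappa-\tau a}\ge1-s-\tau a .$$
Because $1-e^{-\tau}\ge\tau/(1+\tau)$, this yields $b-(1+\tau)a\le s(1+1/\tau)$. The left side is the required expectation. □

The next lemma is median elimination (Even-Dar et al., 2006). We include its proof because our arms have different offsets.

**Lemma C.2** (Median elimination). *Suppose each of $K$ arms returns independent values in its own interval of length $b\ge t$. An arm with mean within $t$ of the best can be found with probability $1-\delta$ using $O(Kb^2t^{-2}\log(1/\delta))$ draws.*

*Proof.* In round $\ell\ge0$, put $t_\ell=\frac t4(\frac34)^\ell$ and $\delta_\ell=\delta2^{-\ell-1}$. By Hoeffding's inequality, $O(b^2t_\ell^{-2}\log(3/\delta_\ell))$ draws estimate an arm within $t_\ell/2$, except with probability $\delta_\ell/3$. Do this for each survivor and keep the better half, rounding up.

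If the best surviving mean falls by more than $t_\ell$, then either the best arm was misestimated or all retained arms were. Markov's inequality bounds the latter probability by $2\delta_\ell/3$. The losses sum to at most $t$, and the failure probabilities to at most $\delta$. An executed round has at most $2K/2^\ell$ arms, so the costs form a convergent series of the stated order. □

## C.2 Selectors without a report

Put $a_c=\mathbb E_0[Uh_c]$, treating base as an extra candidate with $L_c=1$. Suppose $\mathbb E_0h_c^2\le v$ for every $c$. Bernstein's inequality estimates all $a_c$ within $\Delta$, with probability $1-\delta/2$, from
$$O\big((v/\Delta^2+\tau/\Delta)\log(K/\delta)\big)\tag{C.1}$$
labeled samples of $P_0$. We may assume $t<T$, so rounding up sample counts affects only constants.

*The case $t>s$.* Take $\tau=3\kappa/(t-s)$ and $\Delta=(t-s)/4$, and return the candidate with the largest estimate $\hat a_c$. By Lemma C.1 and $s\le\kappa$,
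$$-\frac\kappa{2\tau}\le J_U(P_c)-J_U(P_0)-a_c\le s+\frac\kappa\tau.\tag{C.2}$$
The regret is at most $2\Delta+s+3\kappa/(2\tau)=t$. With $v=2(1+\tau)\kappa$, (C.1) gives the upper bound in (ii).

*The case $t\le s$.* Take $\tau=1$ and $\Delta=t/4$. We may use $v=\min\{4\kappa,1\}\le5s$. Since $1/t\le s/t^2$, (C.1) is $O(st^{-2}\log(K/\delta))$.

The remainder is now $(L_c-2)_+$, with mass $b_c=\mathbb E_0(L_c-2)_+\le2s$. Define arm $c$ by drawing a response from $P_0(L_c-2)_+/b_c$ and returning $\hat a_c+b_cU$. If $b_c=0$, the arm returns $\hat a_c$. Its mean is within $\Delta$ of the candidate's true gain. Lemma C.2, with tolerance $t/2$ and failure probability $\delta/2$, gives regret at most $t$ using $O(Ks^2t^{-2}\log(1/\delta))$ further labels.

## C.3 Selectors with first moments

The function $\log L_c$ is $\theta_c^\top\phi$ minus a known function of the prompt. A report of order $r\ge1$ therefore determines $\mathbb E_0[U\log L_c]$. By (2), maximizing this quantity has regret at most $\kappa$, which proves (iii).

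Let $t\le s$. If $\kappa\le1$, define arm $c$ by drawing from $P_0\Psi(L_c)/\kappa$ and returning $\mathbb E_0[U\log L_c]+\kappa U$. Its mean is exactly the gain, and base returns zero. If $\kappa>1$, draw from $P_c$ and return $U$. The interval length is $\min\{\kappa,1\}\in[s,2s]$. Lemma C.2 gives the upper bound for $n_r$ in (i).

## C.4 Matching the rates

In (i), Theorem 1(b) gives the term $Ks^2t^{-2}\log(1/\delta)$ for every $r$. If $t\le T/4$, Theorem 1(a) gives the other term of $n_0$, because $\log(K/(4\delta))\ge\frac12\log(K/\delta)$. If $t>T/4$, then $s>\sqrt s/4$, so $s>1/16$. The linear term then dominates, since $\log(K/\delta)\le K\log(1/\delta)$.

The range in the second statement of (ii) is nonempty only if $s<2/5$. In that case $\kappa\le2s$ and $t-s\ge\gamma t/(1+\gamma)$. The upper bound is thus of order $st^{-2}\log(K/\delta)$, and Theorem 1(a) matches it. □

# D PROOF OF THEOREM 3

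Put $W=U-V$. Since $\mathbb E_0[Vh_c]$ is known, only $\mathbb E_0[Wh_c]$ has to be estimated. Throughout this appendix, $\kappa/2\le s\le\kappa$.

## D.1 Upper bounds

**Lemma D.1** (Estimation under sparse errors). *Let $|h_c|\le\tau$ and $\mathbb E_0h_c^2\le v$ for $K$ functions, and let $P_0(W\ne0)\le\varepsilon$. Put $B=\min\{2\tau,\sqrt{vK},4vK\varepsilon/\Delta\}$. All $\mathbb E_0[Wh_c]$ can be estimated within $\Delta$, with probability $1-\delta$, using*
$$O\big((1+v\varepsilon/\Delta^2+B/\Delta)\log K\,\log(K/\delta)\big)\quad\text{labels.}$$

*Proof. Step 1: discard small values.* Let $\tilde h_c=h_c\mathbf 1\{|h_c|\ge\Delta/(2\varepsilon)\}$. This changes each target by at most $\Delta/2$.

*Step 2: choose a sampling law.* For the set $S$ of functions not yet estimated, put
$$f=\frac12+\frac1{2v|S|}\sum_{c\in S}\tilde h_c^2,\qquad\bar f=\mathbb E_0f\le1 .$$
Draw responses from $P_0f/\bar f$. The variable $Y_c=\bar fW\tilde h_c/f$ has mean $\mathbb E_0[W\tilde h_c]$. The three inequalities
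$$f\ge\tfrac12,\qquad f\ge|\tilde h_c|/\sqrt{vK},\qquad f\ge\tilde h_c^2/(2vK),$$
together with the cutoff in Step 1, give $|Y_c|\le B$. Moreover,
$$\frac1{|S|}\sum_{c\in S}\mathbb EY_c^2=\bar f\,\mathbb E_0\Big[\frac{W^2}{f}\cdot\frac1{|S|}\sum_{c\in S}\tilde h_c^2\Big]\le2v\varepsilon .$$
At least half of $S$ therefore has $\mathbb EY_c^2\le\Sigma$, where $\Sigma=4v\varepsilon+B\Delta$.

*Step 3: certify half of the estimates.* Take $n=\lceil C\Sigma\Delta^{-2}\log(K/\delta)\rceil$ fresh draws. Whenever the empirical second moment of $Y_c$ is at most $2\Sigma$, record its sample mean and remove $c$ from $S$.

Since $\Sigma\ge B\Delta$, we have $n\Sigma/B^2\ge C\log(K/\delta)$. Apply multiplicative Chernoff bounds to $Y_c^2/B^2$ and Bernstein's inequality to $Y_c$. For a large absolute $C$, the following all hold for a given $c$, except with probability $\delta/(2K)$:

- If $\mathbb EY_c^2\le\Sigma$, then $c$ is removed.
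- If $\mathbb EY_c^2>4\Sigma$, then $c$ is not removed.
- If $\mathbb EY_c^2\le4\Sigma$, then its sample mean is within $\Delta/2$ of $\mathbb EY_c$.

Repeat Steps 2–3 for at most $\lfloor\log_2K\rfloor+1$ rounds. Until a failure occurs, $S$ at least halves in each round, so at most $2K$ pairs of a function and a round are tested. A union bound completes the proof. □

Use this lemma in place of (C.1), with $v=2(1+\tau)\kappa$. In both ranges of Theorem 3, the choices in Appendix C.2 satisfy $v\asymp\kappa$, $\Delta\asymp t$, and $\tau=O_\gamma(\kappa/t)$. Hence
$$v\varepsilon/\Delta^2=O_\gamma(\varepsilon N),\qquad B/\Delta=O_\gamma\big(\min\{K\varepsilon N,\sqrt{KN},N\}\big).$$
For $t<s$, median elimination adds $O(K\kappa N\log(1/\delta))$ labels. Since $\Phi\ge1$, the upper bound follows.

Without labels, $\mathbb E_0[Vh_c]$ is within $\varepsilon\tau$ of $a_c$. By (C.2), maximizing it has regret at most $2\varepsilon\tau+s+3\kappa/(2\tau)$. The minimum over $\tau$ is $s+\sqrt{12\varepsilon\kappa}$.

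## D.2 Lower bounds

Set $V=0$ on the probe, so the error rate is at most the probe's mean utility. It suffices to bound the three terms of $\Phi$ separately.

*Rare responses.* The worlds of Appendix B.3 now have error rate at most $K2^q\omega$, which is below $\varepsilon$ for small $\omega$. They give the term $K\kappa N$ when $t\le(1-\gamma)s$.

If $\varepsilon N<36$, the hypotheses force this case. Then $\kappa N\ge1$, and the other two terms sum to at most $36(K+1)$, so we are done. Assume from now on that $\varepsilon N\ge36$, and hence $N\ge72$.

*Locating errors.* Put
$$d'=\min\{d,\lfloor N/36\rfloor\}\ge2,\qquad\beta_0=\max\Big\{3\sqrt{d'/N},\ \frac9{2\varepsilon N}\Big\}\le\frac12 .$$
Choose a rational $\beta\in[\beta_0,2\beta_0]$ and set $w=9/(N\beta^2)$. Then $d'w\le1$ and $w\beta/2\le\varepsilon$.

Use pattern 3 of Lemma A.2. For $j\le d'$, blocks $(j,\pm)$ have probability $w/2$ and features $\pm e_j$. Any remaining probability goes to a block with feature zero. World $j$ has mean $\beta$ on $(j,+)$ and zero elsewhere. The order-zero reports agree, and the error rates are at most $\varepsilon$.

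Calibration gives $w(\cosh\rho-1)=e^\kappa-1$. A candidate along $+e_j$ puts mass $\frac w2e^{\rho-\kappa}$ on $(j,+)$. Every other candidate, including base, puts at most $w/2$ there. We have $\cosh\rho\ge e^\kappa$ and $(w\sinh\rho)^2\ge2w(e^\kappa-1)$. The value gap is therefore at least
$$\frac{\beta w}2e^{-\kappa}(e^\rho-e^\kappa)\ge\frac{\beta w}2e^{-\kappa}\sinh\rho\ge\beta\sqrt{\frac{we^{-\kappa}s}2}>\frac{\beta\sqrt{w\kappa}}3=t .$$
The strict inequality uses $e^{-\kappa}s/\kappa\ge e^{-1}(1-e^{-1})>2/9$. By Lemma A.3, the acceptable sets are disjoint in an actual instance.

Consider the procedure of Lemma B.1. In every world it succeeds within $8n$ draws with probability at least $3/4$. Fix its random seed, and follow the run in which all answers are zero for at most $8n$ draws.

If this run draws $D_j$ times from $(j,+)$, then the run in world $j$ departs from it with probability at most $\beta D_j$. The output of the all-zero run, if any, is acceptable in at most one world. Averaging over $j$ and the seed gives $3/4\le8\beta n/d'+1/2$. Consequently,
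$$n\ge\frac{d'}{32\beta}\ge\frac1{32}\min\Big\{\frac{\sqrt{d'N}}6,\ \frac{d'\varepsilon N}9\Big\}.$$
Either $d'=d\ge K/2$, or $d'\ge N/72$. Since $\varepsilon N\ge36$, both cases give $n=\Omega(\min\{K\varepsilon N,\sqrt{KN},N\})$.

*Measuring errors.* If $\varepsilon\sqrt N<12$, then $\varepsilon N\le12\min\{K\varepsilon N,\sqrt{KN},N\}$, and the preceding bound suffices. Otherwise use the worlds (B.3) with rational parameters
$$a\in[\varepsilon/2,\varepsilon],\qquad z\in\Big[\frac3{\varepsilon\sqrt N},\frac6{\varepsilon\sqrt N}\Big].$$
Then $z\le1/2$, and $T\ge\sqrt{\kappa/2}$ gives $azT>t$. All block means lie in $[a/2,3/4]$. The inequality $\mathrm{kl}(x\|y)\le(x-y)^2/(y(1-y))$ gives
$$\bar I\le32az^2\le\frac{1152}{\varepsilon N}.$$
Equation (B.2) yields $n=\Omega(\varepsilon N)$, which completes the proof. □
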